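# The exact sample size for generic sparse factor loadings with a triangular block in unknown rows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the orthogonal factor model of Poignard and Terada, in which the number $m$ of factors is fixed and the sparsest rotation of the loading matrix has a lower triangular block in unknown rows. The matrix has $p$ rows and at most $s$ non-zero entries, each of modulus at least a known $\beta\ge0$. Its zero pattern is arbitrary subject to identifiability, and its rows are drawn independently from laws comparable to the uniform one. Put $q=\min(s,1/\beta)$ and let $m\ge3$. With $n$ Gaussian observations, no estimator is consistent uniformly over the patterns unless $n/q^6\to\infty$. Conversely, if $n/q^6\to\infty$ and $n$ dominates a power of $\log p$, a polynomial-time estimator recovers the pattern exactly and the loadings at the rate $\sqrt{\log p/n}$, for strongly mixing data with exponential-type tails. For $m=2$ the exponent is $4$. Without the triangular block it is at least $m(m-1)+2$.

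## 1 Introduction

A factor model writes the covariance matrix of a $p$-dimensional vector as $\Sigma=\Lambda\Lambda^\top+\Psi$, where $\Lambda$ has $m$ columns and $\Psi$ is diagonal. The row-deletion condition of Anderson and Rubin (1956) determines $\Lambda$ up to a rotation. The classical way to fix the rotation is to make the first $m$ rows lower triangular, which may destroy sparsity. Poignard and Terada (2023), hereafter PT, target the sparsest rotation instead, and only require that some $m$ of its rows form a triangular block. They prove that a SCAD or MCP penalized criterion has a consistent local minimizer which finds the true zeros. If $\Lambda$ has $s$ non-zero entries, their tuning parameter must dominate $\sqrt{p^3s\log p/n}$. If $s\asymp p$ and the non-zero loadings have densities that are positive near zero, their conditions amount to $n\gg p^6\log p$.

Other work on sparse loadings suggests that this requirement is far too strong. Bing et al. (2020) obtain nearly minimax rates and support recovery, with a logarithmic dependence on $p$, when each factor has two pure variables. Uematsu and Yamagata (2023) recover the support when the columns of $\Lambda$ are orthogonal. Rohe and Zeng (2023) justify varimax under a leptokurtic law. Liu et al. (2023) analyze $L^p$ rotations when the population criterion has a unique minimizer. Cui et al. (2026) prove oracle inference for folded concave rotations when the pure rows of each factor outnumber every other cluster of nearly parallel rows. Each of these results assumes additional structure that singles out the rotation.

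A second line of work treats identification under triangular and more general patterns: see Frühwirth-Schnatter et al. (2023), Drton et al. (2023) and Sturma et al. (2025). It concerns the population matrix $\Sigma$ and does not give sample sizes.

In this paper we determine the sample size for the whole class of identifiable patterns with a triangular block. We take the worst case over the patterns and the average case over the non-zero values. Suppose these values are at least $\beta$ in modulus. For every $m\ge3$, the necessary and sufficient condition is
$$n\gg\min(s,1/\beta)^6,$$
provided that $n$ dominates a power of $\log p$. In the regime above, the logarithm in PT's condition can therefore be removed, but no estimator can lower the power $p^6$. When $s\ge n^{1/6}$, the smallest loading must dominate $n^{-1/6}$, rather than the familiar $\sqrt{\log p/n}$. We also show that the triangular block is what keeps the exponent bounded as $m$ grows.

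The lower bounds use the second moment method for planted structures, as in Wu and Xu (2018) and Mossel et al. (2023). Two ideas come from rigidity theory: uniqueness forces redundant constraints (Hendrickson, 1992), and it can be certified by an equilibrium stress (Connelly, 2005). The pilot estimator uses the formula of Ihara and Kano (1986).

Section 2 describes the model, Section 3 states the results and Section 4 discusses their scope. The proofs are in the Appendices.

***Notations.*** We write $[k]=\{1,\dots,k\}$ and $d_h=h(h-1)/2$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the largest absolute entry is $\|\cdot\|_{\max}$. A rotation is any element of the orthogonal group $\mathcal O(m)$. We put $\operatorname{dist}(\Lambda',\Lambda)=\min_P\|\Lambda'-\Lambda P\|_{\max}$, where $P$ ranges over the signed permutation matrices. For $U\subset[m]$, $\mathbb R^U$ is the corresponding coordinate subspace and $\Pi_U$ is the projection onto it. The relation $a_n\gg b_n$ means $a_n/b_n\to\infty$. The letters $c,C$ denote positive constants that do not depend on $n$.

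## 2 The framework

We observe
$$X_t=\Lambda F_t+\epsilon_t\in\mathbb R^p,\qquad t=1,\dots,n,$$
where $\Lambda$ has rows $\lambda_1^\top,\dots,\lambda_p^\top$. The number of factors $m\ge2$ is fixed and known, and $p=p_n\to\infty$. The conditions on the process are those of PT.

**Assumption 1.** The process $(F_t,\epsilon_t)$ is stationary and centered, with $\mathbb E F_tF_t^\top=I_m$, $\mathbb E\epsilon_tF_t^\top=0$, and $\mathbb E\epsilon_t\epsilon_t^\top=\Psi$ diagonal. For some positive constants and all $x>0$ and $t\ge1$,
$$\mathbb P(|\epsilon_{t,j}|>x)\le e^{-(x/b_1)^{r_1}},\qquad \mathbb P(|F_{t,l}|>x)\le e^{-(x/b_2)^{r_2}},\qquad \alpha(t)\le e^{-b_3t^{r_3}},$$
where $\alpha$ is the strong mixing coefficient. Moreover $\rho^{-1}:=3/r_1+1.5/r_2+1/r_3+1>2$ and $(\log p)^{6/\rho}=o(n)$.

A *pattern* is a set $Z\subset[p]\times[m]$ of zero positions. Let $E_Z$ be the space of matrices that vanish on $Z$, and let $U_j=\{l:(j,l)\notin Z\}$ be the support of row $j$. We call $Z$ *identifiable* if Lebesgue-almost every $\Lambda\in E_Z$ has the following two properties.

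1. After any row is deleted, two disjoint non-singular $m\times m$ submatrices remain.
2. If $Q\in\mathcal O(m)$ and $\Lambda Q$ has at least $|Z|$ zeros, then $Q$ is a signed permutation.

The first property is the Anderson–Rubin condition. The second says that $\Lambda$ is the unique sparsest rotation, so that the target is well defined.

We call $Z$ *triangular* if there are rows $\sigma_1,\dots,\sigma_m$ with $\max U_{\sigma_i}=i$. Up to column signs, this is Assumption 9 of PT. It does not by itself fix the rotation, because any $m$ linearly independent rows can be rotated to triangular form.

Let $3m\le s=s_n\le mp$. We denote by $\mathcal I_n$ the identifiable patterns with at most $s$ non-zero positions, and by $\mathcal T_n$ the triangular members of $\mathcal I_n$. No factor strength is imposed: a factor may load on only three variables.

Let $0\le\beta=\beta_n\le\beta_0$, where $\beta_0>0$ is a small constant depending only on $m$, and set
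$$D_U=\{x\in\mathbb R^U:\ \|x\|\le1,\ |x_l|\ge\beta\text{ for all }l\in U\}.$$

**Assumption 2.** The rows of $\Lambda$ are independent of one another and of $(F_t,\epsilon_t)$. Row $j$ has a density with respect to the uniform law on $D_{U_j}$, and this density lies between $1/\kappa$ and $\kappa$ for a constant $\kappa\ge1$.

For uniform rows, a statement that holds with high probability holds for most matrices with the given pattern, in the sense of Lebesgue measure. The probability $\mathbb P_Z$ refers to both $\Lambda$ and the data. With the convention $1/0=\infty$, define
$$q=q_n=\min(s,1/\beta),\qquad \tau=\min(m,3).$$

## 3 Asymptotic properties

We begin with the lower bound. It applies to all estimators, including those that know $s$, $\beta$ and $\Psi$.

**Theorem 3.1.** *Suppose Assumption 2 holds with uniform rows and, given $\Lambda$, the $X_t$ are independent $\mathcal N(0,\Lambda\Lambda^\top+I_p)$. There are $\eta_0,C>0$, depending only on $m$, such that every sequence of estimators $\widehat\Lambda$ satisfies the following.*

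*(i) If $n/q^{2\tau}$ does not tend to infinity, then*
$$\limsup_n\ \sup_{Z\in\mathcal T_n}\mathbb P_Z\big(\operatorname{dist}(\widehat\Lambda,\Lambda)>\eta_0\big)>0.$$

*(ii) If $n/q^{2\tau}\to0$, then for every $\eta>0$,*
$$\limsup_n\ \inf_{Z\in\mathcal T_n}\mathbb P_Z\big(\operatorname{dist}(\widehat\Lambda,\Lambda)\le\eta\big)\le C\eta.$$

The mechanism is visible with three factors. The rows $(*,0,0)$, $(*,*,0)$ and $(*,0,*)$ contain four zeros, while a rotation has three degrees of freedom. These zeros thus impose one equation on three rows. Among $q$ rows without zeros, some triple satisfies the same equation to within about $q^{-3}$. The data cannot reject the resulting rotation unless $n^{-1/2}\ll q^{-3}$.

We next define an estimator that matches this bound. It uses the threshold $\zeta=n^{-1/3}$ and a parameter $\omega\ge1$.

**Step 1 (pilot).** Let $S^{(1)}$ and $S^{(2)}$ be the averages of $X_tX_t^\top$ over the first and last thirds of the sample. Given a symmetric matrix $S$ and, for each $i$, disjoint $m$-sets $I_i,J_i$ that avoid $i$, put
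$$G_{ij}=S_{ij}\quad(i\ne j),\qquad G_{ii}=S_{iJ_i}S_{I_iJ_i}^{-1}S_{I_ii}.$$
With $S=S^{(1)}$, choose each pair $(I_i,J_i)$ to maximize $|\det S_{I_iJ_i}|$, and then an $m$-set $I$ to maximize $\det G_{II}$. Keep these sets, recompute $G$ with $S=S^{(2)}$, and set $\widetilde\Lambda=G_{\cdot I}G_{II}^{-1/2}$.

**Step 2 (candidates).** For each ordered $m$-tuple $\sigma$ of linearly independent rows of $\widetilde\Lambda$, let $L=L^\sigma$ be the rotation of $\widetilde\Lambda$ in which these rows are lower triangular with positive diagonal.

An entry is *small* if its modulus is at most $\zeta$. The *estimated support* of a row is the set of columns in which it is not small. A row *separates* two columns if exactly one of them lies in its estimated support. A row is *clean* if each of its entries has modulus at most $\omega/\sqrt n$ or at least $1/\omega$. Retain $L$ if it passes four tests.

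- (T1) The diagonal entries $L_{\sigma_i i}$ are at least $1/\omega$.
- (T2) Every pair of columns is separated by at least two clean rows.
- (T3) Among the rows with any given non-empty estimated support, at least half are clean.
- (T4) No entry has modulus in $(\zeta,3\beta/4]$.

**Step 3 (selection).** Take a retained candidate with the most small entries, and set these entries to zero. This gives $\widehat\Lambda$. Put $\widehat\Psi=\operatorname{diag}(S^{(2)}_{jj}-\|\widehat\lambda_j\|^2)$. If a step is undefined, the output is arbitrary.

For fixed $m$, the running time is polynomial in $n$ and $p$.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold and $n/q^{2\tau}\to\infty$. Let the integers $\omega=\omega_n$ tend to infinity slowly enough. Then the following holds uniformly over $Z\in\mathcal T_n$ and over the laws in Assumption 2. With probability tending to one, there is a signed permutation $P$ such that $\widehat\Lambda$ and $\Lambda P$ have exactly the same zeros, and*
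$$\|\widehat\Lambda-\Lambda P\|_{\max}+\|\widehat\Psi-\Psi\|_{\max}=O_p\Big(\sqrt{\log p/n}\Big).$$

If $n\gg s^{2\tau}$, the proof needs neither (T4) nor the lower bound on the densities.

A triangular block and one further zero can impose a single equation on $m$ rows, so one might expect the exponent $2m$. But identifiability requires a further zero for each pair of adjacent columns, and one zero serves at most two such pairs. Test (T2) imposes this redundancy on all candidates. The proof shows that an accidental candidate must then satisfy at least one equation for every three rows that it is free to choose.

**Corollary 3.3.** *In the setting of Theorem 3.1, and under the growth condition on $p$ in Assumption 1, the following are equivalent.*

1. *Some estimator of $\Lambda$ is consistent for $\operatorname{dist}$, uniformly over $\mathcal T_n$.*
2. *Some estimator recovers $Z$ up to the order of the columns with probability tending to one, uniformly over $\mathcal T_n$.*
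3. *$n/q^6\to\infty$ if $m\ge3$, and $n/q^4\to\infty$ if $m=2$.*

We now compare this with Theorem 3.2 of PT, for a pattern with $s$ non-zero positions. Their Assumption 7 excludes loadings from the range in which the penalty is curved. Under our Assumption 2, this forces their tuning parameter to be $O(1/q)$. Their rate condition then requires
$$n\gg p^3s\,q^2\log p.$$
For $m\ge3$, the right-hand side can be lowered to $q^6$ and no further. The gain is exactly the factor $\log p$ when $s\asymp p$ and $\beta=O(1/p)$. When $\beta$ is a positive constant, only the polylogarithmic condition of Assumption 1 remains.

The cost comes from the unknown location of the block. If its rows were known, thresholding the corresponding candidate would recover the pattern as soon as $\beta\gg\sqrt{\log p/n}$, by Lemma A.1. Knowing that the block exists still helps, as the last result shows.

**Theorem 3.4.** *Theorem 3.1 remains true with $\mathcal T_n$ replaced by $\mathcal I_n$ and $2\tau$ replaced by $m(m-1)+2$.*

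With five factors, for example, the triangular restriction lowers the exponent from at least $22$ to $6$.

## 4 Discussion and conclusion

For generic loadings, the parameter space of PT has sample size $\min(s,1/\beta)^6$ for every fixed $m\ge3$. This is a worst case over patterns. In the hard patterns, a few factors have nearly the same support, and particular patterns can be much easier.

The bound is attained by a new estimator, and we do not claim that a SCAD or MCP minimizer attains it. The choice of $\omega_n$ is asymptotic and does not give a finite-sample rule. Without the triangular block we prove only a lower bound, and we leave open whether the exponent $m(m-1)+2$ is sufficient over all of $\mathcal I_n$.

## Appendix A Preliminary results

### A.1 Results for the upper bound

We use two known consequences of Assumption 1. For $S=S^{(1)}$ or $S^{(2)}$ and every $r\ge2$, uniformly over $\Lambda$ with rows in the unit ball,
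$$\|S-\Sigma\|_{\max}=O_p\big(\sqrt{\log p/n}\big),\qquad \mathbb E\big[|S_{ij}-\Sigma_{ij}|^r\mid\Lambda\big]\le C_rn^{-r/2}.\tag{A.1}$$
The first follows from Lemma A.1 of PT, which is due to Fan et al. (2011). The second is Rosenthal's inequality for strongly mixing sequences (Doukhan, 1994, Section 1.4). It applies because all moments are bounded and $\alpha$ decays faster than any power.

The estimator depends on the first third of the sample only through $(I,(I_i,J_i)_{i\in I})$, which takes at most $p^{m+2m^2}$ values. Replace the first third by a copy that is independent of the rest given $\Lambda$. Summing over these values shows that any probability concerning the estimator changes by at most $p^{m+2m^2}\alpha(\lfloor n/3\rfloor)=o(1)$. We make this replacement in Lemma A.1 and in the proof of Theorem 3.2.

**Lemma A.1.** *Suppose Assumptions 1 and 2 hold and $Z$ is identifiable. There are random variables $\xi_j\ge1$ with $\mathbb E[\xi_j^r\mid\Lambda]\le C_r$ for all $r$, and with the following property. For every $\eta>0$ there is $C$ such that, for large $n$ and with probability at least $1-\eta$, some $R\in\mathcal O(m)$ satisfies*
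$$\varepsilon_j:=\|\widetilde\lambda_j-R^\top\lambda_j\|\le C\xi_j/\sqrt n\quad\text{and}\quad\xi_j\le C\sqrt{\log p}\qquad\text{for all }j.$$
*The constants do not depend on $Z$.*

*Proof.* The Anderson–Rubin condition can be certified by $2(2m+1)$ determinants: one disjoint pair of submatrices, and a further pair for each row that the first pair uses. Each determinant is a non-zero polynomial from a finite list, evaluated at variables with bounded density. With probability at least $1-\eta/2$, all of them exceed some $c=c(\eta)$ in modulus.

If $S=\Sigma$ and the inverses exist, then $G=\Lambda\Lambda^\top$, because $\Sigma_{I_iJ_i}=\Lambda_{I_i}\Lambda_{J_i}^\top$. By (A.1), outside a further event of vanishing probability, the selected sets therefore satisfy $|\det\Sigma_{I_iJ_i}|\ge c^2/2$ and $(\det\Lambda_I)^2\ge c^2/2$.

At $S=\Sigma$ the pilot equals $\Lambda R$, where $R=\Lambda_I^\top(\Lambda_I\Lambda_I^\top)^{-1/2}$. Near $\Sigma$, its $j$-th row is a Lipschitz function of the entries of $S$ whose indices both lie in $\{j\}\cup I\cup\bigcup_{i\in I}(I_i\cup J_i)$. Let $\xi_j$ be $1$ plus $\sqrt n$ times the largest error of $S^{(2)}$ in these boundedly many entries. All the claims now follow from (A.1). ∎

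**Lemma A.2.** *If $Z$ is identifiable, then for every pair of columns there are at least two rows whose supports contain exactly one of the pair.*

*Proof.* Suppose a pair has at most one such row. By the Anderson–Rubin condition every column has at least three non-zero entries, so some row is non-zero in both columns. Rotate in the plane of the two columns so as to annihilate one entry of that row. This rotation is not a signed permutation. It creates a zero and destroys at most one, which contradicts identifiability. ∎

Let $\mathcal R$ be a set of rows, and let $v_1,\dots,v_h$ be fixed orthonormal vectors that lie in $\mathbb R^{U_j}$ for every $j\in\mathcal R$. When $s\beta>1$, call these vectors *clear* if $\lambda_j^\top v_l\notin[\beta/2,2\beta/3]$ for all $j\in\mathcal R$ and all $l$. When $s\beta\le1$, they are clear by convention.

**Lemma A.3.** *Suppose Assumption 2 holds and $Z\in\mathcal I_n$. Fix non-empty sets $H_1,\dots,H_k\subset[h]$ and $0<\delta<1/(10q)$. Let $M$ count the tuples $(j_1,\dots,j_k)$ of distinct rows in $\mathcal R$ such that $|\lambda_{j_i}^\top v_l|\le\delta$ for all $i$ and all $l\in H_i$. Then*
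$$\mathbb E\big[M\,\mathbf 1\{v_1,\dots,v_h\text{ are clear}\}\big]\le Cq^k\delta^{\sum_i|H_i|}.$$

*Proof.* Each tuple has probability at most $C\delta^{\sum|H_i|}$. If $s\beta\le1$, then $|\mathcal R|\le s=q$ and the bound follows.

Suppose $s\beta>1$, so that $q=1/\beta$. We claim that every unit vector $v\in\mathbb R^{U_j}$ satisfies at least one of
$$|x^\top v|\ge\beta/10\ \text{ for all }x\in D_{U_j},\qquad\qquad \mathbb P\big(\lambda_j^\top v\in[\beta/2,2\beta/3]\big)\ge c\beta.$$
By the symmetries of $D_{U_j}$, we may write $v=(\nu,z)$ with $\nu\ge m^{-1/2}$. If $\|z\|\le4\beta/5$, then $\nu\ge9/10$ and $|x^\top v|\ge\beta\nu-\|z\|\ge\beta/10$.

Otherwise consider the points
$$x=(t/\nu-y^\top z,\ \nu y),\qquad t\in[\beta/2,2\beta/3],\quad \big\|y+0.7z/\|z\|\big\|\le0.05.$$
They satisfy $x^\top v=t$ and $\|x\|\le\sqrt m\,\beta+3/4\le1$. Their first coordinate is at least $\beta/2+0.65\|z\|\ge\beta$. If $\beta_0$ is small, the other coordinates exceed $\beta$ in modulus for at least half of the allowed $y$. The Jacobian of $(t,y)\mapsto x$ is $\nu^{|U_j|-2}\ge c$, which proves the claim.

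Let $N$ be the number of rows for which the first alternative fails for some $v_l$. Only these rows can occur in a counted tuple. Each of them independently violates clearness with probability at least $c\beta$. The expectation is thus at most
$$CN^k(1-c\beta)^{N-k}\delta^{\sum|H_i|}\le C\beta^{-k}\delta^{\sum|H_i|}.\qquad∎$$

### A.2 Results for the lower bounds

We use two patterns of size $k\times h$, each with $d_h+1$ zeros.

- **Pattern (a).** Here $h\ge2$ and $k=d_h+1$. Each row has one zero. Column $2$ has two zeros, and every other column $l$ has $l-1$.
- **Pattern (b).** Here $h=k=3$, and the row supports are $\{1\}$, $\{1,2\}$ and $\{1,3\}$.

For $J\subset[k]$, let $\Phi_J(A,R)=A_JR$, where $A$ has the given pattern, $A_J$ consists of its rows in $J$, and $R\in\mathcal O(h)$.

**Lemma A.4.** *Both patterns have the following properties.*

*(i) For almost every $A$ and every $R$, the derivative of $\Phi_J$ has rank $h|J|$ if $J\ne[k]$, and rank $hk-1$ if $J=[k]$.*

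*(ii) Append any number of rows without zeros. For almost every matrix $A$ with the resulting pattern, $AQ$ has at least $d_h+1$ zeros only if the rotation $Q$ is a signed permutation.*

*Proof.* (i) The rank does not depend on $R$. The corank is the dimension of the space of linear relations among the forms $S\mapsto(AS)_{jl}$, where $S$ is skew-symmetric and $(j,l)$ runs over the zeros with $j\in J$. It suffices to show that the $d_h+1$ forms have rank $d_h$, and that they become independent when any row is deleted.

In pattern (a), delete a row whose zero is in column $l_0$. Give each remaining zero its own pair of columns, as follows. The zeros in column $l$ receive the pairs $\{l',l\}$ with $l'<l$, except that when $l_0\ge3$ the pair $\{2,l_0\}$ goes to column $2$. If a zero in column $l$ receives $\{l',l\}$, set its row equal to $e_{l'}^\top$. The forms become the $d_h$ distinct coordinates of $S$, up to sign. They are independent at this $A$, and hence at almost every $A$.

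In pattern (b), write the rows as $(x_1,0,0)$, $(y_1,y_2,0)$ and $(z_1,0,z_3)$. The forms are
$$x_1S_{12},\qquad x_1S_{13},\qquad y_1S_{13}+y_2S_{23},\qquad z_1S_{12}-z_3S_{23}.$$
Up to scale they satisfy exactly one relation. Its coefficients, placed at the zero positions, are
$$\begin{pmatrix}0&-y_2z_1/x_1&-y_1z_3/x_1\\0&0&z_3\\0&y_2&0\end{pmatrix}.\tag{A.2}$$
The relation involves every row, as required.

(ii) Let $Z$ be the enlarged pattern, with $N$ rows, and let $Z'$ be any set of $d_h+1$ positions. Let $V$ and $V'$ be the real Zariski closures of $E_Z\mathcal O(h)$ and $E_{Z'}\mathcal O(h)$. Both are invariant under rotations. We use two standard facts (Bochnak et al., 1998, Section 2.8). Zariski closure preserves the dimension of a semi-algebraic set, and a proper algebraic subset of an irreducible algebraic set has smaller dimension.

By (i), $\dim V=Nh-1$. A parameter count gives $\dim V'\le Nh-1$. Changing the sign of a column preserves $E_{Z'}$, so $V'$ is the closure of a polynomial image of the connected analytic manifold $E_{Z'}\times SO(h)$. Hence $V'$ is irreducible.

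If $E_Z\not\subset V'$, then almost no $A\in E_Z$ has a rotation that vanishes on $Z'$. Otherwise $V\subset V'$, and so $V=V'$. In that case let $g$ be a non-zero polynomial of least degree that vanishes on $V$. Its gradient does not vanish identically on $E_Z\mathcal O(h)$. After composing $g$ with a rotation, we may assume that $W=\nabla g(A)\ne0$ for almost every $A\in E_Z$.

Since $g$ vanishes on $E_Z$, the matrix $W$ is supported on $Z$. Since $g$ vanishes on $A\mathcal O(h)$, the entries of $W$ give the relation found in (i). Now suppose $AQ\in E_{Z'}$. The linear space $E_{Z'}Q^\top$ contains $A$ and lies in $V$, so it is orthogonal to $W$. Thus $WQ$ is supported on $Z'$ and has at most $d_h+1$ non-zero entries.

In pattern (a), $W$ has $d_h+1$ non-zero rows, which include multiples of $e_2^\top,\dots,e_h^\top$. Each of them must be mapped by $Q$ to a coordinate axis.

In pattern (b), at least two rows of (A.2) must be mapped to coordinate axes, so these two rows are parallel or orthogonal. They can only be the last two.

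In both cases $Q$ is a signed permutation. ∎

Take either pattern and $N\ge k$. Let $B\in\mathbb R^{N\times h}$ carry the pattern in rows $\pi(1),\dots,\pi(k)$, where $\pi$ is a uniformly random injection, and have no other zeros. Given $\pi$, its rows are independent and uniform on the unit balls of their coordinate subspaces. Let $\mu$ be the uniform law on the unit ball of $\mathbb R^h$.

**Lemma A.5.** *For every $\eta\in(0,1)$ there is $K$ such that, for large $N$, the matrix $B$ can be coupled with $B'\sim\mu^{\otimes N}$ so that, with probability at least $1-\eta$,*
$$B'=BQ+D,\qquad Q\in\mathcal O(h),\quad\|Q-I_h\|\le\eta,\quad\|D\|_F\le KN^{-k}.$$

*Proof.* Let $A$ consist of the $k$ special rows, and let $R$ be an independent Haar rotation. Choose a compact set of pairs $(A,R)$, of probability at least $1-\eta/2$, on which the ranks in Lemma A.4(i) hold. Up to a null set, split it into finitely many cells $\Gamma_i$ of positive probability, within each of which $R$ varies by at most $\eta$. Fix a rotation $R_i$ from each cell.

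Near each point of the compact set, we can use as many components of $\Phi_J$ as its rank for local coordinates. Hence, given $\Gamma_i$, the probability that $\Phi_J$ falls in a set of diameter $\sqrt k\,\delta$ is at most $C\delta^{\operatorname{rank}\Phi_J}$. Here $C$ depends on $\eta$, but not on $\delta$ or $N$.

Partition the unit ball into pieces of diameter at most $\delta$ and measure at least $c\delta^h$, using the Voronoi cells of a maximal $\delta/2$-separated set. Form $Y$ from $BR$ by redrawing each special row uniformly within its piece. Given $\Gamma_i$, the redrawn rows have a density $f\le C/\delta$ with respect to $\mu^{\otimes k}$, and every marginal of $f$ on fewer than $k$ rows is at most $C$. The other rows are independent of them and of one another, with law $\mu$. So $Y$ has the density
$$\mathcal L(Y)=\operatorname{average}_\pi f(Y_{\pi(1)},\dots,Y_{\pi(k)})$$
with respect to $\mu^{\otimes N}$.

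Expand $\int\mathcal L^2\,d\mu^{\otimes N}$ as an average over pairs of injections. A pair with disjoint images contributes $1$. A pair with overlapping but different images contributes at most $C$, and such pairs have proportion $O(1/N)$. A pair with equal images contributes at most $C/\delta$, and such pairs have proportion $O(N^{-k})$. Therefore
$$\int(\mathcal L-1)^2\,d\mu^{\otimes N}\le \frac CN+\frac{C}{\delta N^k}.$$

Take $\delta$ to be a large multiple of $N^{-k}$. On each cell we can then couple $Y$ with some $Y'\sim\mu^{\otimes N}$ so that they differ with probability at most $\eta/2$. Put $B'=Y'R_i^\top$ on $\Gamma_i$, and draw $B'$ independently outside the cells. By rotation invariance, $B'\sim\mu^{\otimes N}$. When $Y=Y'$, the claim holds with $Q=RR_i^\top$ and $\|D\|_F\le\sqrt k\,\delta$. ∎

## Appendix B Proofs

### B.1 Proof of Theorems 3.1 and 3.4

For Theorem 3.1, use pattern (a) with $h=2$ if $m=2$, and pattern (b) if $m\ge3$. For Theorem 3.4, use pattern (a) with $h=m$. In each case the exponent to be proved is $2k$. After passing to a subsequence in part (i), we have $n=O(q^{2k})$, so $q\to\infty$.

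***The hard patterns.*** Let $N\to\infty$ with $N\le cq$. Place the matrix $B$ of Lemma A.5 in the upper left corner of $\Lambda$. For each of the other $m-h$ columns, add three rows supported on that column alone, with independent uniform values in $[-1,1]$. Let the remaining rows be zero. For small $c$ this uses at most $p$ rows and $s$ non-zero entries.

For large $N$, each resulting pattern is identifiable. The Anderson–Rubin condition holds because any $h$ of the $N-k$ full rows of $B$ are almost surely independent. For the same reason, a column of $Q$ that is not orthogonal to $\mathbb R^{[h]}$ produces at least $N-k-h$ non-zero entries in $\Lambda Q$. If $\Lambda Q$ is at least as sparse as $\Lambda$, there are at most $h$ such columns. Then $Q$ is block diagonal after its columns are reordered. Each block loses zeros unless it is a signed permutation. This is clear for the lower block, and it is Lemma A.4(ii) for the upper one. The patterns used for Theorem 3.1 are also triangular.

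Let $\mathcal B$ be the event that all non-zero entries have modulus at least $\beta$. Its probability does not depend on $\pi$ and is at least $1-CN\beta\ge1-CN/q$. Given $\mathcal B$ and $\pi$, the matrix $\Lambda$ has the uniform law of Assumption 2.

***A model with no information on the rotation.*** Form $\Lambda'$ from $\Lambda$ by replacing $B$ with $B'$, and let $X'$ be a sample generated from $\Lambda'$. The joint law of $(X',\Lambda')$ does not change if $B'$ is multiplied by an independent Haar rotation. With probability tending to one, some row of $B'$ has norm at least $1/2$. After the rotation, this row is uniform on a sphere of dimension $h-1\ge1$. There are finitely many signed permutations, so
$$\mathbb P\big(\operatorname{dist}(\widehat\Lambda(X'),\Lambda')\le3\eta\big)\le C\eta+o(1),\tag{B.1}$$
where $C$ depends only on $m$.

***Comparison of the two models.*** On the coupling event, $\|\Lambda'-\Lambda\|_{\max}\le2\eta$ for large $n$. Since $\|\Sigma^{-1/2}\Lambda\|\le1$ and $\|\Sigma^{-1/2}\|\le1$, the two covariance matrices satisfy
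$$\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F\le2\|D\|_F+\|D\|_F^2.$$
The Kullback–Leibler divergence between the laws of the two samples is therefore
$$\mathrm{KL}(\mathbb P_{\Lambda'}\,\|\,\mathbb P_\Lambda)\le CK^2n/N^{2k}.\tag{B.2}$$

For (ii), choose $N$ with $N/q\to0$ and $n/N^{2k}\to0$. Then $\mathbb P(\mathcal B)\to1$. By Pinsker's inequality and (B.1), the average over $\pi$ of the probability that $\operatorname{dist}(\widehat\Lambda,\Lambda)\le\eta$ is at most $(C+1)\eta+o(1)$.

For (i), take $N=\lfloor cq\rfloor$ with $c$ so small that $\mathbb P(\mathcal B)\ge1/2$. Then (B.2) is bounded. Suppose that the event $\mathcal A=\{\operatorname{dist}(\widehat\Lambda,\Lambda)>\eta\}$ has probability tending to zero, uniformly over the patterns. Then $\mathbb P_\Lambda(\mathcal A)\to0$ in probability on $\mathcal B$. The inequality
$$\mathbb P_{\Lambda'}(\mathcal A)\,\log\frac1{\mathbb P_\Lambda(\mathcal A)}\le\mathrm{KL}(\mathbb P_{\Lambda'}\,\|\,\mathbb P_\Lambda)+\log2$$
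gives $\mathbb P_{\Lambda'}(\mathcal A)\to0$ in probability on the intersection of $\mathcal B$ with the coupling event. The left-hand side of (B.1) is then at least $1/2-\eta-o(1)$. This is impossible for a small enough $\eta=\eta_0$. ∎

### B.2 Proof of Theorem 3.2

The candidates do not change when $\widetilde\Lambda$ is rotated, so we take $R=I_m$ in Lemma A.1. Note that $\sqrt{\log p/n}=o(\zeta)$. For large $n$ we also have $q\le n^{1/4}$, and hence
$$q\zeta\le n^{-1/12}.$$
In particular, $\zeta=o(\beta)$ when $s\beta>1$. We keep $\omega$ fixed until the end of the proof.

***Part 1. The true rotation is retained.*** Let $\sigma$ be a triangular block of $Z$, and fix $\eta>0$. The diagonal of this block is bounded away from zero in probability, and the Gram–Schmidt map is Lipschitz near such a block. By Lemma A.1, with probability at least $1-\eta$ there is a sign matrix $P$ such that, for every $j$, row $j$ of $L^\sigma-\Lambda P$ has norm at most $C\xi_j/\sqrt n=o(\zeta)$.

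With probability tending to one, all non-zero loadings exceed $2\zeta$ in modulus. This is automatic if $s\beta>1$, and otherwise it fails with probability at most $Cq\zeta$. The small entries of $L^\sigma$ are then exactly $Z$, and (T4) holds.

A row is clean unless $C\xi_j>\omega$ or one of its non-zero loadings is below $2/\omega$ in modulus. This exception has probability at most $C/\omega$. Apply this bound to the rows of $\sigma$ for (T1), and to the rows given by Lemma A.2 for (T2). For (T3), apply Markov's inequality within each of the at most $2^m$ support classes. Thus $L^\sigma$ is retained and has $|Z|$ small entries with probability at least $1-\eta-C(\eta)/\omega-o(1)$, uniformly in $Z$.

Call a retained candidate $L=\widetilde\Lambda Q$ a *rival* if it has at least $|Z|$ small entries. Parts 2 to 4 show that, with probability tending to one, every rival is correct. It suffices to treat an arbitrary sequence of patterns and laws.

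Pass to a subsequence along which, for each non-empty $U\subset[m]$, the number $N_U$ of rows with support $U$ is either constant or tends to infinity. Call $U$ and its rows *rare* in the first case and *frequent* in the second. We will discard events of total probability at most $\eta+o(1)$, where $\eta>0$ is arbitrary. Constants may now depend on $\eta$, $\omega$ and the subsequence.

***Part 2. Reduction to blocks.*** We assume the conclusion of Lemma A.1. By Markov's inequality, we may also assume that $\xi_j\le C$ for all rare rows, and for all but $N_U/8$ rows of each frequent support $U$.

We may further assume that, for each frequent $U$ and every unit $v\in\mathbb R^U$, all but $N_U/8$ rows with support $U$ satisfy $|\lambda_j^\top v|\ge c$. This follows from the bounded densities and the law of large numbers, applied on a fixed finite net of the sphere. Consequently, for every candidate,
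$$|L_{jl}|\le\delta\text{ for at least }N_U/3\text{ rows with support }U\quad\Longrightarrow\quad\|\Pi_UQe_l\|\le C(\delta+n^{-1/2}).\tag{B.3}$$

Next suppose that a retained candidate has $\|\Pi_UQe_l\|\ge m^{-1/2}$, and that $4m+1$ rows with support $U$ are small in column $l$. Fix a $\zeta$-net of the unit sphere of $\mathbb R^U$, and let $v$ be its point nearest to the direction of $\Pi_UQe_l$. These $4m+1$ rows satisfy $|\lambda_j^\top v|\le C\zeta$. By (T4), $v$ is clear for the rows with support $U$. Lemma A.3 and a union bound over the net show that this has probability at most
$$C\zeta^{-m}(q\zeta)^{4m+1}\le Cn^{-1/12}.$$
We discard this event.

Fix a rival. The numbers $\|\Pi_UQe_l\|^2$ are at most $1$ and sum to $|U|$. For each frequent $U$ we can therefore choose a set $U'$ of $|U|$ columns in which they are at least $1/m$. The rows with support $U$ have $N_U|U|-O(1)$ non-small entries in these columns. A rival has at most $\sum N_U|U|+O(1)$ non-small entries in total, where the sum is over the frequent supports. It thus has only $O(1)$ non-small entries elsewhere. Hence all but $O(1)$ rows with support $U$ have estimated support $U'$.

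Since $|U|=|U'|$ and $Q$ is orthogonal,
$$\|\Pi_UQ-Q\Pi_{U'}\|_F^2=2\sum_{l\notin U'}\|\Pi_UQe_l\|^2.$$
By (B.3) with $\delta=\zeta$, this tends to zero, so the map $U\mapsto U'$ is injective. The rows with estimated support $U'$ are therefore the rows with support $U$, up to $O(1)$ exceptions. By (T3), at least $N_U/3$ rows in both classes are clean. Applying (B.3) with $\delta=\omega/\sqrt n$ gives
$$\|\Pi_UQ-Q\Pi_{U'}\|_F\le C/\sqrt n.$$

Partition $[m]$ into *blocks*, where two indices share a block if they belong to the same frequent supports. By the last bound, $Q_{il}=O(n^{-1/2})$ unless $i\in U\Leftrightarrow l\in U'$ for all frequent $U$. Since $Q$ is orthogonal, the columns split into sets $b'$, one for each block $b$, with $|b'|=|b|$. Moreover, $Q$ is within $C/\sqrt n$ of a matrix that has an orthogonal submatrix $O_b$ on each $b\times b'$ and vanishes elsewhere. Thus
$$\|L_{j,b'}-\lambda_{j,b}^\top O_b\|\le C\xi_j/\sqrt n\qquad\text{for all }j.\tag{B.4}$$

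***Part 3. The rotation in each block is fixed by rare rows.*** Fix a block $b$ of size $h\ge2$. Relabel the columns in $b'$ as $1,\dots,h$, in increasing order. The corresponding rows of the rival's triangular block form a lower triangular matrix in these columns. Call the first $h-1$ of them the *pivots* $\pi_1,\dots,\pi_{h-1}$.

Call a row *free* if it is frequent and its support contains $b$. All other frequent rows vanish on $b$. By (B.4), a row with an entry of modulus at least $1/\omega$ in $b'$ is therefore rare or free. We show that, with probability tending to one, no rival has a free pivot.

Suppose that $T=\{i:\pi_i\text{ is free}\}$ is not empty. For each $i\in T$, test (T2) provides a clean row other than $\pi_i$ that separates columns $i$ and $i+1$. Of its two positions in these columns, call the small one the *witness* of $i$, and the other its *companion*. A witness is not an above-diagonal position of a pivot, because $\pi_1,\dots,\pi_{i-1}$ vanish in both columns.

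Let $w$ be the number of distinct witnesses in free rows. They serve at most $2w$ indices of $T$. From the remaining indices choose a subset $T'$ that contains at least half of them and has no two consecutive elements. Put $u=|T'|$.

Now *mark* the $d_h$ above-diagonal positions of the pivots, the $w$ witnesses in free rows, and the $u$ witnesses of $T'$, which lie in rare rows. Let $a$ be the number of above-diagonal positions in free pivots, and let $k$ be the number of free rows with a marked position. Then $k\le|T|+w\le3w+2u$. If $m=2$, then $w+u=1$ and $k\le2$. In all cases,
$$1\le w+u\le m-1,\qquad k\le\tau(w+u).\tag{B.5}$$

Apart from the identity of the $k$ free rows, there are boundedly many such configurations. Fix one of them. For a choice of the free rows, say that $O\in\mathcal O(h)$ *fits at level $\delta$* if the following hold.

1. All marked entries of $\Lambda_{\cdot b}O$ have modulus at most $\delta$.
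2. In this matrix, the diagonal entries of the rare pivots and the companions for $T'$ have modulus at least $1/(2\omega)$.
3. The columns of $O$ are clear for the free rows.

*The constraints from the rare rows.* Let $A$ consist of the rare rows of $\Lambda_{\cdot b}$. Let $\phi_A(O)$ be the vector of the $d_h-a+u$ marked entries of $Y=AO$. We claim that the derivative of $\phi_A$ is onto wherever $\phi_A(O)=0$ and condition 2 holds.

In the direction $OS$, with $S$ skew-symmetric, the derivative consists of the marked entries of $YS$. A rare pivot $\pi_i$ contributes the forms
$$\sum_{i'\le i}Y_{\pi_ii'}S_{i'l},\qquad l>i.$$
These form a triangular system in which $S_{il}$ has a non-zero coefficient. The forms of the rare pivots are thus independent.

For $i\in T'$, take $S=e_ie_{i+1}^\top-e_{i+1}e_i^\top$. Then $YS$ is obtained by exchanging columns $i$ and $i+1$ of $Y$, up to sign, and setting the other columns to zero. This $S$ annihilates the forms of the rare pivots. Indeed, $\pi_i$ is not rare, earlier pivots vanish in both columns, and later pivots have no above-diagonal position in them. It also annihilates the forms of the other witnesses of $T'$, because $T'$ has no consecutive elements. At the witness of $i$ it gives the companion entry, up to sign, which is not zero. This proves the claim.

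The pairs $(A,O)$ satisfying condition 2 form a compact set. For small $\delta$, those with $\|\phi_A(O)\|_{\max}\le\delta$ lie in finitely many neighborhoods in which the components of $\phi_A$ are part of a coordinate system on $\mathcal O(h)$, with Jacobian bounded below. Hence, uniformly in $A$, the rotations that satisfy the constraints from the rare rows have Haar measure at most $C\delta^{d_h-a+u}$.

*The constraints from the free rows.* These rows are independent of $A$ and carry $a+w$ marked positions. By Lemma A.3 and Fubini's theorem, for $\delta\le\zeta$,
$$\mathbb E\sum_{\text{choices}}\operatorname{Haar}\{O:\ O\text{ fits at level }\delta\}\le C\delta^{d_h-a+u}\,q^k\delta^{a+w}=Cq^k\delta^{d_h+w+u}.\tag{B.6}$$

*The sampling errors.* Suppose a rival realizes the configuration. Choose $r\ge0$ with $2^r\le\max_j\xi_j<2^{r+1}$, where $j$ runs over the rows with a marked position. Put $\delta_r=C2^r/\sqrt n$ with $C$ large, and note that $\delta_r\le\zeta$. By (B.4), (T1), (T4) and the cleanness of the witness rows, every rotation within $\delta_r/2$ of $O_b$ fits at level $\delta_r$. The fitting rotations then have Haar measure at least $c\delta_r^{d_h}$.

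This last property depends only on $\Lambda$. By (B.6), the expected number of choices of free rows that have it is at most $Cq^k\delta_r^{w+u}$. Given $\Lambda$ and a choice, the event $\max_j\xi_j\ge2^r$ has probability at most $C2^{-rm}$. By (B.5), the probability that some rival realizes the configuration is at most
$$C\sum_{r\ge0}q^k\Big(\frac{2^r}{\sqrt n}\Big)^{w+u}2^{-rm}\le C\Big(\frac{q^\tau}{\sqrt n}\Big)^{w+u}\longrightarrow0.$$

***Part 4. Every rival is correct.*** We may now assume that all pivots are rare, so they have $\xi_j\le C$. By (B.4) and (T1), each $O_b$ is within $C/\sqrt n$ of the Gram–Schmidt frame of $\lambda_{\pi_1,b},\dots,\lambda_{\pi_{h-1},b}$, completed by a unit normal. For a block of size one, $O_b=\pm1$. Hence $Q$ is within $C/\sqrt n$ of some $Q^*$ in a family $\mathcal Q$ of block rotations. This family has bounded size and depends only on the rare rows.

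Consider the entries of $\Lambda Q^*$. In the rare rows, the smallest non-zero modulus over all $Q^*\in\mathcal Q$ is a fixed positive function of a random vector with bounded density and bounded support. It exceeds $2\zeta$ with probability tending to one.

For the frequent rows, condition on the rare rows. By (T4), each block frame of $Q^*$ is clear for its free rows. Apply Lemma A.3 with $k=1$ to each block of each member of $\mathcal Q$. Outside an event of probability $O(q\zeta)$, no free row has an entry of modulus at most $2\zeta$ in that block. All other entries of $\Lambda Q^*$ outside the rare rows are exactly zero.

Since $\|L-\Lambda Q^*\|_{\max}=o(\zeta)$, the small entries of $L$ are exactly the zeros of $\Lambda Q^*$. There are at least $|Z|$ of them, so identifiability makes $Q^*$ a signed permutation $P$. Because $p\to\infty$, for large $n$ we also have
$$\|L-\Lambda P\|_{\max}\le\max_j\varepsilon_j+C/\sqrt n\le\max_j\varepsilon_j+\sqrt{\log p/n}.\tag{B.7}$$
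Setting the small entries to zero preserves this bound.

***Conclusion.*** Let $f_n(\omega)$ be the supremum, over patterns and laws, of the probability that $\widehat\Lambda$ has the wrong zeros or violates the outer bound in (B.7). By Part 1, the selected candidate is a rival except with small probability. Parts 2 to 4 then give
$$\lim_{\omega\to\infty}\limsup_{n\to\infty}f_n(\omega)=0.$$
Hence $f_n(\omega_n)\to0$ for every integer sequence that diverges slowly enough. Lemma A.1 gives $\max_j\varepsilon_j=O_p(\sqrt{\log p/n})$, and the bound for $\widehat\Psi$ follows from (A.1). ∎

### B.3 Proof of Corollary 3.3

Theorem 3.2 shows that statement 3 implies statements 1 and 2. Theorem 3.1(i) shows that statement 1 implies statement 3.

Suppose statement 2 holds. From the estimated pattern, select by a fixed rule an order of the columns and a triangular block $\sigma$. When the pattern is correct, $\sigma$ takes one of at most $m!$ values determined by $Z$. For each of them, the true block has a diagonal that is bounded away from zero in probability. Lemma A.1 and the continuity of the Gram–Schmidt map show that $L^\sigma$ is uniformly consistent, which is statement 1. ∎
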